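# Root-n estimation and the critical group size for prevalence models fitted to group testing data with aggregated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider parametric estimation of conditional prevalence from $n$ groups of $\nu$ individuals, when each group reveals only the sum of its covariates and whether it contains a positive individual. The covariates are bounded and nondegenerate, but their distribution is otherwise arbitrary and unknown. The predictor is a polynomial of degree $\rho$ with coefficients in a compact convex set. For fixed $\nu$ and a class of links containing the logit and the probit, we construct a uniformly root-$n$ consistent estimator, asymptotically normal at interior parameters. It needs no bandwidth and no condition on characteristic functions. For the logistic model with prevalence of order $1/\nu$, we determine the minimax risk on the logarithmic scale as $\nu$ grows. If $\nu=(\log n)^a$, the rate is $n^{-1/2+o(1)}$ exactly when $a\le1/\rho$, and we find the exponent for every $a$. Uniformly consistent estimation is possible exactly when $\log\nu=o(\log n)$. These exponents cannot be improved by observing all individual outcomes and using them to form disjoint groups.

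**Keywords:** Laplace transform, minimax rate, odds ratio, Padé approximation, pooled biomarker, semiparametric model.

## 1 Introduction

Since Dorfman (1943), specimens have been combined to reduce the number of laboratory tests. The conditional prevalence $p(x)=P(Y=1|X=x)$ can be estimated from such tests at the usual rates if $X$ is recorded for each person; see Vansteelandt et al. (2000) and Delaigle and Meister (2011). When $X$ is itself assayed in the combined specimen, only its group total is available.

Delaigle and Zhou (2015) introduced estimators for this doubly pooled setting. They recover the density of $X$ from a complex root of an empirical characteristic function, following Linton and Whang (2002) and Meister (2007); see also Duval and Kappus (2017). This requires nonvanishing Fourier transforms and converges slowly. Their parametric estimator inserts the density estimate in a likelihood. They state a root-$n$ limit for it, but the argument does not control the effect of the insertion at that scale (see Remark 4.1).

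Other methods use individual outcomes. Weinberg and Umbach (1999) pool cases with cases and controls with controls. They need no model for $X$, but the log odds must be linear in the pooled exposure, a limitation discussed by Saha-Chaudhuri (2016). Zhang and Albert (2011) use regression calibration, and Whitcomb et al. (2012) model the exposure distribution.

Two basic questions remain. Can a standard prevalence model be fitted to doubly pooled data at the parametric rate, without modelling $X$? And how large can the groups be? We answer both for bounded covariates with a nondegenerate design and a polynomial predictor of degree $\rho$ with bounded coefficients.

The answer to the first question is yes, for every fixed group size $\nu$. This covers logit and probit models with nonlinear terms and interactions, in any fixed dimension. For the second, take the logistic model with prevalence of order $1/\nu$, and let $\nu=(\log n)^a$. We show that the minimax root mean squared error is $n^{-\kappa(a)+o(1)}$, where

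$$
\kappa(a)=\begin{cases}1/2,&0\le a\le1/\rho,\\ 1/(1+\rho a),&1/\rho\le a\le1,\\ 2/(2+\rho+\rho a),&a\ge1.\end{cases}\tag{1.1}
$$

For ordinary logistic regression the critical group size is therefore $\log n$, and beyond it the exponent is $2/(3+a)$. The lower bound allows any outcome-dependent choice of disjoint groups, including that of Weinberg and Umbach (1999). We also show that, for large fixed $\nu$, not knowing the covariate distribution costs a factor exponential in $\nu^\rho$.

Our estimators take roots of real Laplace transforms, which never vanish. The use of a weight to make a criterion deconvolvable comes from errors-in-variables regression (Butucea and Taupin, 2008). The pairing of approximation with moment matching follows Lepski et al. (1999) and Cai and Low (2011). Here the moments of cases and controls must be matched simultaneously, and the relevant approximation is rational rather than polynomial. To control it we use a quantitative form of a Wronskian argument familiar from transcendence theory (Siegel, 1949). We also use higher order scores (see Bobkov, 2024), averaged over subsets in the spirit of Artstein et al. (2004).

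Section 2 describes the model, Section 3 the estimators, and Section 4 their properties and the lower bound. Imperfect tests and the probit link are treated in Section 5. Proofs are in Section A.

## 2 Model, data and distributions

### 2.1 Model and data

The unobserved pairs $(X_{ij},Y_{ij})$, $i\le\nu$, $j\le n$, are independent and identically distributed, with $\nu\ge2$ and $Y_{ij}\in\{0,1\}$. The covariate has unknown law $F$ on $\mathcal X=[-1,1]^d$. We observe

$$S_j=\sum_{i=1}^\nu X_{ij},\qquad Z_j^*=1-\max_{i\le\nu}Y_{ij},\qquad j=1,\dots,n.$$

Let $b(x)$ be the vector of monomials of degree at most $\rho\ge1$, and put $h_\theta=\theta^{\rm T}b$. We assume that $p=p_{\theta_0}$, where $p_\theta=G(h_\theta)$ and $G$ is known. The parameter lies in a compact convex set $\Theta$ with nonempty interior. The law $F$ lies in

$$\mathcal F=\Big\{F:\ \text{all eigenvalues of }\textstyle\int bb^{\rm T}dF\text{ are at least }\lambda\Big\},\qquad\lambda>0.$$

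For the lower bounds and their consequences we assume $\lambda\le\lambda_0(d,\rho,\Theta)$, so that $\mathcal F$ is not too small.

Group sizes are normally chosen so that a sizeable fraction of groups is negative. Accordingly, by the *logistic model* we mean

$$G(u)=e^u/(\nu+e^u).\tag{2.1}$$

For fixed $\nu$, this is the usual model with a shifted intercept.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\rho,\Theta,\lambda$. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|W\|_2=(E|W|^2)^{1/2}$.

### 2.2 Laplace transforms of the data

Put $\mu_0=(1-p)F$, $\mu_1=pF$ and $\mu_y(g)=\int g\,d\mu_y$. For real $t$, let $L_y(t)=\int e^{t^{\rm T}x}d\mu_y(x)$ and $L_F=L_0+L_1$. Independence gives

$$Ee^{t^{\rm T}S_j}=L_F(t)^\nu,\qquad E(Z_j^*e^{t^{\rm T}S_j})=L_0(t)^\nu.$$

These are the real counterparts of the Fourier identities of Delaigle and Zhou (2015). Taking nonnegative roots, define

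$$\hat L_F(t)=\Big(\frac1n\sum_je^{t^{\rm T}S_j}\Big)^{1/\nu},\quad \hat L_0(t)=\Big(\frac1n\sum_jZ_j^*e^{t^{\rm T}S_j}\Big)^{1/\nu},\quad \hat L_1=\hat L_F-\hat L_0.$$

Whenever $g$ is represented as

$$g(x)=\int_{\mathbb R^d}e^{t^{\rm T}x}\check g(t)\,dt,\tag{2.2}$$

we estimate $\mu_y(g)$ by $\hat\mu_y(g)=\int\hat L_y(t)\check g(t)\,dt$.

## 3 Parametric estimators of $p$

### 3.1 An estimator for small groups

We impose the following condition on the link.

**(G)** On $\mathbb R$, $G'>0$ and $G=A_1/(A_0+A_1)$, where $A_0,A_1$ are entire and positive on $\mathbb R$. Let $\Psi_0'=A_1$ and $\Psi_1'=-A_0$, with $\Psi_0,\Psi_1$ real on $\mathbb R$. There is $s_0\ge1$ such that, for every $B>0$,
$$|\Psi_y^{(l)}\{h_\theta(z)\}|\le C_B\exp(C_B|z|^{s_0})$$
for $y=0,1$, $l=0,1,2$, real $\theta$ with $|\theta|\le B$, and $z\in\mathbb C^d$ with $|\mathrm{Re}\,z|_\infty\le B$.

For (2.1), take $\Psi_0(u)=e^{u/2}$, $\Psi_1(u)=\nu e^{-u/2}$ and $s_0=\rho$. This gives the exponential loss of Friedman et al. (2000). For the probit, take $A_1=G$, $A_0=1-G$ and $s_0=2\rho$. The same choice of $A_0,A_1$ covers the complementary log-log link when $\rho=1$, with $s_0=1$, because that link and its derivative are bounded on vertical strips.

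Let $s$ be the least integer with $4s>s_0$, and put

$$w(z)=\exp\Big(-\nu^{s_0-4s}\sum_{i=1}^dz_i^{4s}\Big),\qquad g_{y,\theta}=w\,\Psi_y(h_\theta).$$

The weight lies in $[e^{-d},1]$ on $\mathcal X$ and decays rapidly in imaginary directions. We show in Section A.1 that (2.2) holds with

$$\check g_{y,\theta}(t)=(2\pi)^{-d}\int g_{y,\theta}(\mathrm iv)e^{-\mathrm it^{\rm T}v}\,dv.$$

Our first estimator $\hat\theta$ is a minimiser over $\Theta$ of

$$\hat D(\theta)=\hat\mu_0(g_{0,\theta})+\hat\mu_1(g_{1,\theta}).$$

### 3.2 A Padé estimator for large groups

In the logistic model, $\nu\mu_1=e^{h_{\theta_0}}\mu_0$. When $\nu$ is large, we reduce variance by replacing the exponential with its Padé approximant $P_k(u)/P_k(-u)$, where

$$P_k(u)=\sum_{j=0}^k\frac{(2k-j)!\,k!}{(2k)!\,(k-j)!}\,\frac{u^j}{j!}.$$

For an integer $1\le k\le\nu^\rho$, define

$$R_k=\min(\nu,\sqrt{k\nu}),\qquad v_k=(R_k^\rho/k)^k,\qquad \sigma^2=k/(8dR_k^2).\tag{3.1}$$

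Note that $R_k^\rho\ge k$. Let $w_k(x)=\exp(\sigma^2|x|^2/2)$, and let $\phi_\sigma$ be the $N(0,\sigma^2\mathbf I_d)$ density. For a multi-index $\gamma$, the function $x^\gamma w_k(x)$ satisfies (2.2) with $\check g=(-\partial)^\gamma\phi_\sigma$. By linearity we can therefore compute

$$\hat U(\theta)=\nu\,\hat\mu_1\{w_k\,b\,P_k(-h_\theta)\}-\hat\mu_0\{w_k\,b\,P_k(h_\theta)\}.$$

Our second estimator $\tilde\theta_k$ minimises $|\hat U(\theta)|$ over $\Theta$.

## 4 Theoretical properties

### 4.1 Fixed group size

With gradients taken in $\theta$ at $\theta_0$, define

$$\psi(S,Z^*)=\frac1\nu\int e^{t^{\rm T}S}\big\{L_F^{1-\nu}\nabla\check g_{1,\theta}+Z^*L_0^{1-\nu}(\nabla\check g_{0,\theta}-\nabla\check g_{1,\theta})\big\}(t)\,dt,$$

$$\mathbf H=\int w\,\{(A_0+A_1)G'\}(h_{\theta_0})\,bb^{\rm T}dF.$$

**Theorem 4.1.** Fix $\nu$ and assume (G).

(i) The quantity $\sqrt n\,\|\hat\theta-\theta_0\|_2$ is bounded uniformly in $n\ge1$, $\theta_0\in\Theta$ and $F\in\mathcal F$.

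(ii) If $F\in\mathcal F$ and $\theta_0$ is interior to $\Theta$, then
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N\{0,\mathbf H^{-1}E(\psi\psi^{\rm T})\mathbf H^{-1}\}.$$
Moreover, $\nabla^2\hat D(\hat\theta)$ is consistent for $\mathbf H$. The sample second moment of $\psi$, computed with $\hat\theta,\hat L_F,\hat L_0$, is consistent for $E(\psi\psi^{\rm T})$.

### 4.2 Minimax rates for all group sizes

Let
$$\mathcal R_{n,\nu}=\inf_{T}\ \sup_{\theta_0\in\Theta,\,F\in\mathcal F}\|T-\theta_0\|_2,$$
where $T$ ranges over estimators based on the $(S_j,Z_j^*)$'s.

We also consider a much richer experiment. The analyst has an infinite random sample, and sees each individual's outcome and all covariates except the first. The analyst then forms $n$ disjoint groups of size $\nu$, one at a time, and observes each sum $S_j$. Each choice may be randomised and may depend on everything seen so far. Let $\mathcal R^*_{n,\nu}$ be the minimax risk when both the design and the estimator are optimised. Clearly $\mathcal R^*_{n,\nu}\le\mathcal R_{n,\nu}$.

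**Theorem 4.2.** In the logistic model (2.1), let $n\ge1$, $\nu\ge2$ and $1\le k\le\nu^\rho$. Uniformly over $\Theta\times\mathcal F$,

$$\|\hat\theta-\theta_0\|_2\le e^{C\nu^\rho}n^{-1/2},\tag{4.1}$$

$$\|\tilde\theta_k-\theta_0\|_2\le C^k\big(k^{-2k}+\nu^{\rho+1}v_k\,n^{-1/2}\big).\tag{4.2}$$

Conversely, if $\lambda\le\lambda_0$,

$$\mathcal R^*_{n,\nu}\ge c^k\min\big(k^{-2k},\ \nu^{-1}v_k\,n^{-1/2}\big).\tag{4.3}$$

The bound (4.3) also holds for estimating $e^{\rm T}\theta_0$, for any unit vector $e$.

The upper and lower bounds involve the same two quantities, $k^{-2k}$ and $v_kn^{-1/2}$. Optimising over $k$ gives the following description.

**Corollary 4.1.** In the logistic model with $\lambda\le\lambda_0$, let $\mathcal R$ denote either $\mathcal R_{n,\nu}$ or $\mathcal R^*_{n,\nu}$, and let $n\to\infty$.

(a) For every sufficiently large fixed $\nu$,
$$e^{c\nu^\rho}\le\liminf\sqrt n\,\mathcal R\le\limsup\sqrt n\,\mathcal R\le e^{C\nu^\rho}.$$

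(b) If $\log\nu/\log\log n\to a\in[0,\infty)$, then $\mathcal R=n^{-\kappa(a)+o(1)}$, with $\kappa$ as in (1.1).

(c) If $\log\nu/\log\log n\to\infty$ and $k_n=\log n/(\rho\log\nu)\to\infty$, then $\log(1/\mathcal R)\sim2k_n\log k_n$.

(d) $\mathcal R\to0$ if and only if $\log\nu=o(\log n)$.

The values of $k$ attaining these rates do not depend on $F$ or $\theta_0$.

### 4.3 The cost of an unknown covariate distribution

**Proposition 4.1.** In the logistic model with $F\in\mathcal F$ known, there is an estimator based on the $(S_j,Z_j^*)$'s whose root mean squared error is at most $C\nu^{1+\rho/2}n^{-1/2}$.

The exponential factor in Corollary 4.1(a), and the loss of exponent in (b), are thus caused by not knowing $F$.

**Remark 4.1.** In Theorem 5.3 of Delaigle and Zhou (2015), the limiting covariance has no term for estimation of the covariate density. The proof bounds the difference between the estimated and true average scores by $o_P(1)$, whereas that conclusion calls for $o_P(n^{-1/2})$. We do not use their theorem. Corollary 4.1(a) and Proposition 4.1 show that, for large $\nu$, no method makes the effect of estimating $F$ negligible uniformly over our class.

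**Remark 4.2.** Our bounds match on the logarithmic scale. We do not identify the constants in Corollary 4.1(a), and we do not claim that $\hat\theta$ is efficient.

## 5 Extensions

### 5.1 Imperfect tests

Suppose that we see $\tilde Z_j^*$ instead of $Z_j^*$, with errors that are independent across groups and depend only on the true status. Let the sensitivity Se and specificity Sp be known, with $\mathrm{Se}+\mathrm{Sp}>1$. Following the correction of Delaigle and Zhou (2015), replace $\hat L_0^\nu$ by the positive part of

$$\frac1n\sum_j\frac{\tilde Z_j^*-1+\mathrm{Se}}{\mathrm{Se}+\mathrm{Sp}-1}\,e^{t^{\rm T}S_j}.$$

Before truncation, this has mean $L_0(t)^\nu$ and variance $O\{L_F(2t)^\nu/n\}$. Truncation can only reduce its error. Also $L_0\ge q_*L_F$, where $q_*=\min_{\Theta\times\mathcal X}(1-p_\theta)$. Hence (A.1) below holds with $q_*^{-\nu}$ replaced by a constant multiple of $q_*^{-2\nu}$.

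Our risk upper bounds use the data only through (A.1). The lower bound still applies, since imperfect tests can be simulated from the outcomes. Thus Theorem 4.1(i), Theorem 4.2 and Corollary 4.1 remain valid, with constants depending also on Se and Sp.

### 5.2 Probit link

The logit and probit links are usually regarded as interchangeable. Under aggregation they behave very differently.

**Theorem 5.1.** Let $G=\Phi$, the standard normal distribution function, and let $\lambda\le\lambda_0$. Then Corollary 4.1(a) holds with $\nu^{2\rho}$ in place of $\nu^\rho$. If $\log\nu/\log\log n\to a<\infty$, both minimax risks are $n^{-1/2+o(1)}$ when $a<1/(2\rho)$. When $a>1/(2\rho)$, both eventually exceed $n^{-1/2+\delta}$ for some $\delta>0$.

With a linear predictor, the critical group size is therefore $\sqrt{\log n}$ for the probit, against $\log n$ for the logit. The shifted intercept in (2.1) is not responsible: the proof of (4.1) also works without it.

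## A Proofs

For a power series $g=\sum g_\gamma x^\gamma$, put $\langle g\rangle_r=\sum|g_\gamma|r^{|\gamma|}$. This norm is submultiplicative. In one variable, $[g]_K$ denotes the sum of the terms of degree less than $K$. Powers of $k$ are absorbed in $C^k$ without comment.

### A.1 Proof of Theorem 4.1 and of (4.1)

Put $\Omega(t)=\exp\{\nu\min(2|t|_1,|t|_1^2)\}$ and recall that $q_*=\min_{\Theta\times\mathcal X}(1-p_\theta)$. In the logistic model $q_*\ge(1+C/\nu)^{-1}$, so $q_*^{-\nu}\le C$. For a link that does not depend on $\nu$, $q_*^{-\nu}=e^{O(\nu)}$.

**Lemma A.1.** Let $(L,\hat L)$ be $(L_F,\hat L_F)$ or $(L_0,\hat L_0)$, and let $\xi=(\hat L/L)^\nu$. At every $t$,

$$\|\hat L-L\|_2\le e^{|t|_1}\{q_*^{-\nu}\Omega(t)/n\}^{1/2},\tag{A.1}$$

$$E|\hat L-L-L(\xi-1)/\nu|\le e^{|t|_1}q_*^{-\nu}\Omega(t)/n.\tag{A.2}$$

*Proof.* The variable $\xi$ is an average of $n$ independent terms with mean one and second moment $\{L(2t)/L(t)^2\}^\nu$. The first two derivatives of $u\mapsto\log L(ut)$ are the mean and variance of $t^{\rm T}X$ under a tilted law. They are bounded by $|t|_1$ and $|t|_1^2$. Taking the second difference at $u=0,1,2$ and using $L(0)\ge q_*$, we get $\mathrm{Var}\,\xi\le q_*^{-\nu}\Omega/n$.

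Now use $L\le e^{|t|_1}$ and the inequalities
$$|\xi^{1/\nu}-1|\le|\xi-1|,\qquad 0\le1+(\xi-1)/\nu-\xi^{1/\nu}\le(\xi-1)^2.$$
The last one follows by bounding the weighted geometric mean of $\xi$ and 1 below by their weighted harmonic mean. □

**Step 1: Representation.** Write $z=\nu\zeta$. On the tube $|\mathrm{Re}\,z|_\infty\le3\nu$,

$$|w(z)|\le\exp\{\nu^{s_0}(C-c|\zeta|^{4s})\},\tag{A.3}$$

with constants depending only on $d$ and $s$. By (G), $g_{y,\theta}$ and its first two $\theta$-derivatives decay rapidly on this tube, uniformly in $\theta\in\Theta$. Cauchy's theorem gives, for $|u|_\infty\le3\nu$,

$$\check g_{y,\theta}(t)=(2\pi)^{-d}\int g_{y,\theta}(u+\mathrm iv)e^{-t^{\rm T}(u+\mathrm iv)}dv.$$

Choosing $u_i=3\nu\,\mathrm{sign}(t_i)$, we find $M<\infty$ such that

$$\sup_{\theta\in\Theta}|\nabla^l\check g_{y,\theta}(t)|\le Me^{-3\nu|t|_1},\qquad l=0,1,2.\tag{A.4}$$

Fourier inversion at $v=0$ yields (2.2) on $\mathcal X$. The function $\check g_{y,\theta}$ is real because $g_{y,\theta}$ is real on $\mathbb R^d$.

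For the logistic and probit models, $|\nabla^l\Psi_y\{h_\theta(z)\}|\le\nu\exp\{C(1+|z|)^{s_0}\}$ on all of $\mathbb C^d$. Together with (A.3), this gives $M\le\exp(C\nu^{s_0})$.

**Step 2: Risk.** Let $D(\theta)=\sum_y\mu_y(g_{y,\theta})$. Since

$$\frac{\partial}{\partial u}\{(1-p)\Psi_0(u)+p\Psi_1(u)\}=(A_0+A_1)(u)\{G(u)-p\},$$

we have $\nabla D(\theta_0)=0$, $\nabla^2D(\theta_0)=\mathbf H$, and

$$D(\theta)-D(\theta_0)\ge c_1\int(h_\theta-h_{\theta_0})^2dF\ge c_1\lambda|\theta-\theta_0|^2.$$

Here $c_1>0$ does not depend on $F$ or $\theta_0$. In the logistic model it does not depend on $\nu$ either, because $A_0+A_1\ge c\nu$ and $G'\ge c/\nu$ on the range of the predictor.

As $\hat D(\hat\theta)\le\hat D(\theta_0)$ and $\Theta$ is convex,

$$c_1\lambda|\hat\theta-\theta_0|\le\sup_\Theta|\nabla(\hat D-D)|\le M\sum_y\int|\hat L_y-L_y|\,e^{-3\nu|t|_1}dt.$$

By (A.1) and Minkowski's inequality, $\|\hat\theta-\theta_0\|_2\le Cc_1^{-1}Mq_*^{-\nu/2}n^{-1/2}$. This proves part (i) and (4.1). For the probit it gives

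$$\|\hat\theta-\theta_0\|_2\le\exp(C\nu^{2\rho})n^{-1/2}.\tag{A.5}$$

**Step 3: Asymptotic normality.** By (A.2), (A.4) and $\nabla D(\theta_0)=0$,

$$\nabla\hat D(\theta_0)=n^{-1}\sum_j\psi(S_j,Z_j^*)+O_P(n^{-1}),\qquad E\psi=\nu^{-1}\nabla D(\theta_0)=0.$$

The function $\psi$ is bounded, since $e^{t^{\rm T}S}L^{1-\nu}\le q_*^{-\nu}e^{2\nu|t|_1}$ for $L=L_F,L_0$. By (A.1) and (A.4), $\nabla^2\hat D$ converges uniformly in probability to the continuous function $\nabla^2D$. With probability tending to one, $\hat\theta$ is interior and $\nabla\hat D(\hat\theta)=0$. A Taylor expansion gives the normal limit.

Finally, $\hat L(t)\ge\hat L(0)e^{-|t|_1}$ for $\hat L=\hat L_F,\hat L_0$, and $\hat L\to L$ pointwise almost surely. Dominated convergence, using (A.4), shows that the estimated $\psi$ converges uniformly in probability. This proves the statements about the covariance. □

### A.2 Proof of (4.2) and of Proposition 4.1

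Write $R=R_k$, and let $U$ be $\hat U$ with $\mu_y$ in place of $\hat\mu_y$.

**Step 1: Stochastic error.** If $T\sim N(0,\sigma^2\mathbf I_d)$, then $E\{e^{2|T|_1}\Omega(T)\}\le C^k$. Indeed, if $k\le\nu$, then $\sigma\le1$ and $\nu|T|_1^2\le|T/\sigma|^2/8$. If $k>\nu$, the expectation is at most $Ee^{3\nu|T|_1}\le2^de^{9k/16}$.

For $|\gamma|\le2\rho k$,
$$\int(\partial^\gamma\phi_\sigma)^2/\phi_\sigma=\gamma!\,\sigma^{-2|\gamma|}\le(16\rho dR^2)^{|\gamma|}.$$
By (A.1) and the Minkowski and Cauchy–Schwarz inequalities,

$$\|(\hat\mu_y-\mu_y)(x^\gamma w_k)\|_2\le C^kR^{|\gamma|}n^{-1/2}.\tag{A.6}$$

Hence $\mathcal E=\sum_y\sum_{|\gamma|\le2\rho k}R^{-|\gamma|}|(\hat\mu_y-\mu_y)(x^\gamma w_k)|$ satisfies $\|\mathcal E\|_2\le C^kn^{-1/2}$.

The coefficient of $u^j$ in $P_k$ lies in $[0,2^{-j}/j!]$. Since $\langle h_\theta\rangle_R\le CR^\rho$ and $R^\rho\ge k$,

$$\langle P_k(\pm h_\theta)\rangle_R\le\sum_{j\le k}\frac{(CR^\rho)^j}{j!}\le v_k\sum_{j\ge0}\frac{(Ck)^j}{j!}\le C^kv_k.$$

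Each entry of $b$ has norm at most $R^\rho\le\nu^\rho$. Therefore

$$\sup_\Theta|\hat U-U|\le C^k\nu^{\rho+1}v_k\,\mathcal E.\tag{A.7}$$

**Step 2: Bias.** The classical remainder formula (Baker and Graves-Morris, 1996) is

$$e^uP_k(-u)-P_k(u)=\frac{(-1)^ku^{2k+1}}{(2k)!}\int_0^1e^{ut}t^k(1-t)^kdt.$$

On the range of the predictor, this is at most $C^kk^{-2k}$ in modulus. Using $\nu\mu_1=e^{h_{\theta_0}}\mu_0$ and $1\le w_k\le e^k$ on $\mathcal X$, we get $\sup_\Theta|U-U_0|\le C^kk^{-2k}$, where

$$U_0(\theta)=\mu_0\{w_k\,b\,P_k(-h_\theta)(e^{h_{\theta_0}}-e^{h_\theta})\}.$$

As $k\to\infty$, $P_k(u)\to e^{u/2}$ locally uniformly. So $P_k(-h_\theta)\ge c$ on $\mathcal X$ for $k\ge k_0$, and then $(\theta_0-\theta)^{\rm T}U_0(\theta)\ge c|\theta-\theta_0|^2$. Since $U_0(\theta_0)=0$, the definition of $\tilde\theta_k$ gives

$$c|\tilde\theta_k-\theta_0|\le|U_0(\tilde\theta_k)|\le2\sup_\Theta|\hat U-U_0|.$$

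With (A.7), this proves (4.2) for $k\ge k_0$. For $k<k_0$ it holds after enlarging $C$, because $\Theta$ is bounded.

**Step 3: Known $F$.** Put $V(\theta)=\int w_1bp_\theta\,dF$. Then $(\theta-\theta_0)^{\rm T}\{V(\theta)-V(\theta_0)\}\ge c|\theta-\theta_0|^2/\nu$. By (A.6) with $k=1$,
$$\|\hat\mu_1(w_1b)-V(\theta_0)\|_2\le C\nu^{\rho/2}n^{-1/2}.$$
A minimiser of $|\hat\mu_1(w_1b)-V(\theta)|$ over $\Theta$ therefore satisfies Proposition 4.1. □

### A.3 Three lemmas for the lower bound

We shall construct two populations with different coefficients, whose cases have the same low order moments and whose controls do too. Lemmas A.2 and A.3 provide the construction. Lemma A.4 shows that aggregation hides the remaining differences.

Let $I=[-1/4,1/4]$. Expansion in Legendre polynomials gives an absolute constant $C_0\ge1$ such that every real polynomial $\omega$ of degree less than $N$ satisfies

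$$\langle\omega\rangle_1^2\le C_0^N\int_I\omega^2.\tag{A.8}$$

For an entire function $\Gamma$ that is real on $\mathbb R$, consider the condition

$$\langle\Gamma\rangle_r\le C^k\quad\text{and}\quad\langle Q\rangle_r\le C^k\langle[Q\Gamma-P]_K\rangle_r\ \text{ for all real polynomials }P,Q\text{ of degree}<m.\tag{A.9}$$

**Lemma A.2.** Let $h$ be a real univariate polynomial of degree $\rho$, with coefficients bounded by $C$ and leading coefficient at least $c$ in modulus. There is a constant $A\ge2C_0$ such that (A.9) holds for all $k\ge1$ with
$$\Gamma=e^h,\qquad m=\rho k,\qquad K=2m+\rho,\qquad r=Ak^{1/\rho}.$$

*Proof.* For fixed $A$ we have $\langle h\rangle_r\le Ck$, so $\langle e^{\pm h}\rangle_r\le C^k$. Assume $Q\ne0$, and put $\bar H=Qe^h-P$ and $H=[\bar H]_K$. Then

$$W:=PQ'-P'Q+h'PQ=(\bar H'-h'\bar H)Q-\bar HQ'.$$

The polynomial $W$ has degree at most $K-3$. Replacing $\bar H$ by $H$ on the right changes only terms of degree at least $K-1$. Consequently

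$$\langle W\rangle_r\le C(k/r)\langle H\rangle_r\langle Q\rangle_r.\tag{A.10}$$

Suppose $P\ne0$, and let $z_i$ be the zeros of $PQ$ with multiplicity. There are fewer than $2m$ of them. For any $z_0\in\mathbb C$, the area mean of $(r+|z_0|)/|z-z_0|$ over $r/2\le|z|\le r$ is at most 24. (If $|z_0|\ge2r$, the ratio is at most 3. Otherwise, integrate over the disc $|z-z_0|\le3r$.) So some $z$ in this annulus satisfies

$$\sum_i\frac{r+|z_i|}{|z-z_i|}\le48m.$$

At this point,
$$\langle P\rangle_r\langle Q\rangle_r\le e^{48m}|P(z)Q(z)|,\qquad |Q'/Q-P'/P|(z)\le48m/r.$$
For large $A$ we have $|h'(z)|\ge cr^{\rho-1}=cA^\rho k/r$, with $c$ independent of $A$. Choose $A$ so that this is at least $49m/r$. Then

$$\langle W\rangle_r\ge|W(z)|\ge(m/r)e^{-48m}\langle P\rangle_r\langle Q\rangle_r.$$

Comparison with (A.10) gives $\langle P\rangle_r\le C^k\langle H\rangle_r$, which is also true if $P=0$. The lemma follows from $Q=[(H+P)e^{-h}]_K$. □

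**Lemma A.3.** Assume (A.9), with $m\le K\le Ck$ and $r\ge2C_0$. Let $f$ be a density on $[-1,1]$ with $f\ge1$ on $I$, and let $\tau_0,\dots,\tau_{m-1}$ be real numbers bounded by $C$. There is a real polynomial $\omega$ such that:

(i) $\int u^j\omega f=0$ and $\int u^j\Gamma\omega f=\tau_j$ for $0\le j<m$;

(ii) $|\int g\omega f|\le C^k\langle g\rangle_r$ for every entire $g$;

(iii) $\langle\omega\rangle_2\le C^kr^K$.

*Proof.* For $\tau\in\mathbb R^m$, put $|\tau|_*=\max_j|\tau_j|r^{-j}$. By (A.9), the functional $[Q\Gamma-P]_K\mapsto\sum_jQ_j\tau_j$ is well defined, with norm at most $C^k|\tau|_*$ relative to $\langle\cdot\rangle_r$. Extend it by the Hahn–Banach theorem to all real polynomials of degree less than $K$. Let $\delta_j$ be its value at $u^j$ for $j<K$, and put $\delta_j=0$ for $j\ge K$. Writing $\delta(g)=\sum g_j\delta_j$, we have $|\delta_j|\le C^kr^j|\tau|_*$ and

$$\delta(u^j)=0,\qquad\delta(u^j\Gamma)=\tau_j\qquad(j<m).$$

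Let $N=K+Bk$, with an integer $B$ chosen below. Let $\omega^{(0)}$ be the polynomial of degree less than $N$ with $\int u^j\omega^{(0)}f=\delta_j$ for $j<N$. Since $\int(\omega^{(0)})^2f\le\langle\omega^{(0)}\rangle_1\max_j|\delta_j|$, (A.8) gives

$$\langle\omega^{(0)}\rangle_1\le C_0^NC^kr^K|\tau|_*.$$

The residual $\tau_j'=\tau_j-\int u^j\Gamma\omega^{(0)}f$ involves only the terms of $u^j\Gamma$ of degree at least $N$. Thus

$$|\tau_j'|\le\langle\omega^{(0)}\rangle_1r^{j-N}\langle\Gamma\rangle_r\le C^kC_0^K(C_0/r)^{Bk}r^j|\tau|_*,$$

with $C$ independent of $B$. As $C_0/r\le1/2$, a large constant $B$ gives $|\tau'|_*\le|\tau|_*/2$.

Repeat the construction with $\tau'$, and so on, and let $\omega$ be the sum of the resulting polynomials. The series converges geometrically and has degree less than $N\le Ck$. This gives (i), and also (iii) because $\langle\omega\rangle_2\le2^N\langle\omega\rangle_1$. For $j<N$, the bound on $\delta_j$ gives $|\int u^j\omega f|\le C^kr^j$. For $j\ge N$, the same inequality follows from (iii). Summing over $j$ proves (ii). □

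We now choose $f$. Given $K\le Ck$, let $J=\lceil K/(\nu-1)\rceil$. Let $f$ be the density of
$$V_0+(V_1+\dots+V_J)/(4J),$$
where the variables are independent, $V_0$ is uniform on $[-1/2,1/2]$, and the others have density $\cos^2(\pi u/2)$ on $[-1,1]$. Then $f$ is even, is supported in $[-1,1]$, equals 1 on $I$, and is nonincreasing on $[0,1]$.

Call a density *regular* if it has the form $af$, where $a$ is entire, $|a|\le C$ on $|z|\le2$, and $a\ge c$ on $[-1,1]$. Write $\mathrm{He}^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$.

**Lemma A.4.** Let $\tilde f_1,f_1,\dots,f_\nu$ be regular. Put $g=f_2*\dots*f_\nu$, $\Delta=\tilde f_1-f_1$, $\Delta_j=\int u^j\Delta$ and $R=\min(\nu,\sqrt{k\nu})$. If $|\Delta|\le\eta f$, then

$$\mathrm{He}(\tilde f_1*g,f_1*g)\le C^k\Big(\sum_{j<K}|\Delta_j|R^{-j}+\eta R^{-K}\Big).\tag{A.11}$$

*Proof.* Call $W$ a score of order $j$ for a bounded variable $V$ if $E\varphi^{(j)}(V)=E\{\varphi(V)W\}$ for all smooth $\varphi$. Its size is $\|W\|_2$. By conditioning, $W$ may be taken to be a function of $V$. A product of scores of independent variables is a score for their sum; orders add and sizes multiply.

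The variable $V_1$ has a first order score of size $\pi$. Hence $f$ has scores of order $j\le J$ and size at most $(4\pi J)^j$. For a regular density $af$, use the identity

$$a\varphi^{(j)}=\sum_{i\le j}(-1)^i\binom ji(a^{(i)}\varphi)^{(j-i)}$$

and Cauchy's bound $|a^{(i)}|\le Ci!\le CJ^i$ on $[-1,1]$. They show that $af$ has scores of order $j\le J$ and size at most $(CJ)^j$.

Let $T$ have density $g$. We claim that, for every $j\le K$, it has a score of order $j$ and size at most $(Ck/R)^j$.

If $J\ge2$, split $j$ into $\nu-1$ parts, each at most $J$, and multiply the corresponding scores. The claim follows because $J\le Ck/\nu\le Ck/R$.

If $J=1$, then $j\le\nu-1$. The first order scores of the $\nu-1$ summands are independent and centred. Their products over distinct subsets of size $j$ are therefore orthogonal, and each is a score of order $j$ for $T$. Their average is a score of size at most
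$$C^j\binom{\nu-1}j^{-1/2}\le(C\sqrt{k/\nu})^j\le(Ck/R)^j.$$
This proves the claim.

Take a smooth $\chi$ with $\int\chi^2(f*g)\le1$, and let $\varphi(u)=E\chi(u+T)$. The claim and the Cauchy–Schwarz inequality give

$$\frac1{j!}\int|\varphi^{(j)}|f\le\frac{(Ck)^j}{j!}R^{-j}\le C^kR^{-j},\qquad j\le K.\tag{A.12}$$

Expand $\varphi$ about $u_0\in I$. If $v$ lies between $u_0$ and $u$, then $f(v)\ge f(u)$. The integral form of the remainder therefore gives

$$\Big|\int\varphi\Delta\Big|\le\sum_{j<K}\frac{|\varphi^{(j)}(u_0)|}{j!}\,2^j\max_{i\le j}|\Delta_i|+\frac{2^K\eta}{(K-1)!}\int|\varphi^{(K)}|f.$$

Average over $u_0\in I$, where $f=1$, and use (A.12) and $R\ge1$. This bounds $|\int\chi\,(\Delta*g)|=|\int\varphi\Delta|$ by the right side of (A.11). Smooth functions are dense in $L^2(f*g)$, so the same bound holds for $\{\int(\Delta*g)^2/(f*g)\}^{1/2}$. Since $f_1*g\ge c\,f*g$, (A.11) follows. □

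### A.4 Proof of (4.3)

**Step 1: Two populations.** Write $x=(u,x')$, with $u$ the first coordinate. Let $x'$ range over a fixed product grid with $\rho+1$ points in each coordinate; omit $x'$ if $d=1$. Fix an interior point $\theta_0$ whose coefficient of $u^\rho$ is nonzero. Take $m,K,r$ from Lemma A.2, and $f$ as above. Put

$$\theta_1=\theta_0+\epsilon e,\qquad\epsilon=c_2^k\min\{r^{-K},\ v_k/(\nu\sqrt n)\},\tag{A.13}$$

where $c_2$ is a small constant. Then $\theta_1\in\Theta$, and $h_l=h_{\theta_l}(\cdot,x')$ satisfies the assumptions of Lemma A.2 for $l=0,1$.

For each $x'$, apply Lemma A.3 with $\Gamma=e^{h_1}$ and
$$\tau_j=\epsilon^{-1}\int u^j(e^{h_0}-e^{h_1})f.$$
Put $a_0=1$ and $a_1=1+\epsilon\omega$. By part (iii), $|\epsilon\omega|\le1/2$ on $|z|\le2$ if $c_2$ is small. Under hypothesis $l$, let $(u,x',y)$ have density

$$c_3\,\{\nu^{-1}e^{h_l(u)}\}^y\,a_l(u)f(u).\tag{A.14}$$

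By part (i) with $j=0$, each type $(x',y)$ has the same mass under both hypotheses. In particular, one constant $c_3\in[c,C]$ normalises both densities.

Hypothesis $l$ is the logistic model with parameter $\theta_l$. Its covariate density is at least $c_3/2$ on the product of $I$ and the grid. No nonzero polynomial of degree at most $\rho$ vanishes on that set. Hence both covariate laws lie in $\mathcal F$ when $\lambda\le\lambda_0$.

**Step 2: One group.** Given a type, the two conditional densities of $u$ are regular. Their difference $\Delta$ is a bounded multiple of
$$\epsilon e^{yh_1}\omega f+(e^{yh_1}-e^{yh_0})f.$$
By Lemma A.3,

$$\Delta_j=0\ \ (j<m),\qquad|\Delta_j|\le\epsilon C^kr^j\ \ (j\ge m),\qquad|\Delta|\le\epsilon C^kr^Kf.$$

Since $r=Ak^{1/\rho}$ and $k^{1/\rho}\le R_k$, the right side of (A.11) is at most

$$\epsilon C^k\sum_{j=m}^K(r/R_k)^j\le\epsilon C^k(k^{1/\rho}/R_k)^m=\epsilon C^k/v_k.$$

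Consider a group with any given types, and switch its members from one hypothesis to the other, one at a time. By the triangle inequality, the two laws of its sum are at Hellinger distance at most $\nu\epsilon C^k/v_k$. This is at most $n^{-1/2}$ if $c_2$ is small.

**Step 3: The whole experiment.** The sequence of types and the randomisation have the same law under both hypotheses. The groups are disjoint. So, conditionally on the past and on the choice of the next group, the two laws of the next sum have Hellinger affinity at least $1-1/(2n)$.

By backward induction, the laws $\mathbb P_0,\mathbb P_1$ of all the observations have affinity at least $\{1-1/(2n)\}^n\ge1/2$. The Cauchy–Schwarz inequality gives $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/8$. Every estimator $T$ therefore satisfies

$$\sum_{l=0,1}E_l(T-e^{\rm T}\theta_l)^2\ge\epsilon^2/16.$$

Finally, $r^K=A^Kk^{2k+1}\le C^kk^{2k}$, so (A.13) gives (4.3). This completes the proof of Theorem 4.2. □

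### A.5 Proof of Corollary 4.1

(a) The upper bound is (4.1). For the lower bound take $k=\lfloor\delta\nu^\rho\rfloor$, with $\delta<1$. For large $\nu$, $R_k^\rho/k\ge\delta^{-1/2}$. By (4.3), $\liminf\sqrt n\,\mathcal R\ge\nu^{-1}(c\delta^{-1/2})^k$. Choose $\delta$ so that $c\delta^{-1/2}\ge e$.

(b) Take $k=\lceil\kappa\log n/(2\log\log n)\rceil$, with $\kappa=\kappa(a)$. Then $C^k=n^{o(1)}$, $\nu=n^{o(1)}$ and $k^{-2k}=n^{-\kappa+o(1)}$.

If $a>1/\rho$, then eventually $k\le\nu^\rho$. Also $R_k=(\log n)^{\beta+o(1)}$, where $\beta=\min\{a,(1+a)/2\}$, and $\kappa=1/(1+\rho\beta)$. Hence
$$v_kn^{-1/2}=n^{\kappa(\rho\beta-1)/2-1/2+o(1)}=n^{-\kappa+o(1)},$$
and (4.2) and (4.3) match.

If $a\le1/\rho$, the lower bound is (4.3) with $k=1$. For the upper bound, use (4.1) when $\nu^\rho<k$. Otherwise use (4.2), in which $v_k=n^{o(1)}$.

(c) For $0<\delta<1$, take $k=\lceil(1\pm\delta)k_n\rceil$. Eventually $k\le\nu$. Moreover $\nu=n^{o(1)}$, $k^{2k}=n^{o(1)}$ and $v_kn^{-1/2}=n^{\pm\delta/2+o(1)}$. Use the minus sign in (4.2) and the plus sign in (4.3), and let $\delta\to0$.

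(d) Suppose $\nu=n^{o(1)}$, and fix $k$. Using (4.1) when $\nu^\rho<k$ and (4.2) otherwise, we get $\limsup\mathcal R\le C^kk^{-2k}$. Let $k\to\infty$. Conversely, suppose $\nu\ge n^\delta$ along a subsequence. Then (4.3), with a fixed $k$ such that $\delta(\rho k/2-1)\ge1/2$, bounds $\mathcal R$ away from zero along it. □

### A.6 Proof of Theorem 5.1

The upper bounds follow from (A.5). For the lower bounds, let $h$ be as in Lemma A.2. We first prove (A.9) for
$$\Gamma=\Phi(h),\qquad m=2\rho k,\qquad r=Ak^{1/(2\rho)},\qquad K=B'k,$$
with large constants $A$ and $B'$. The Taylor series of $\Phi$ gives $\langle\Gamma\rangle_{2r}\le\exp(Cr^{2\rho})\le C^k$.

For $\mathrm{Re}\,\zeta\le0$, the formula $\Phi(\zeta)=(2\pi)^{-1/2}\int_0^\infty e^{-(\zeta-t)^2/2}dt$ gives $|\Phi(\zeta)|\le\frac12\exp(-\mathrm{Re}\,\zeta^2/2)$. If $A$ is large, the circle $|z|=r$ contains two arcs of angle $\pi/(8\rho)$ on which, respectively, $|\arg(-h)|\le\pi/8$ and $|\arg h|\le\pi/8$. On the first, $|\Gamma|\le\exp(-cA^{2\rho}k)$, with $c$ independent of $A$. On the second, $|\Gamma|=|1-\Phi(-h)|\ge1/2$.

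By Lagrange interpolation at $m$ equally spaced points, a polynomial of degree less than $m$ has norm $\langle\cdot\rangle_r$ at most $C_1^m$ times its maximum on either arc. Here $C_1$ depends only on $\rho$. With $\bar H=Q\Gamma-P$, we obtain

$$\langle P\rangle_r\le C_1^m\big(\langle\bar H\rangle_r+e^{-cA^{2\rho}k}\langle Q\rangle_r\big),\qquad\langle Q\rangle_r\le2C_1^m\big(\langle\bar H\rangle_r+\langle P\rangle_r\big).$$

For large $A$, these imply $\langle Q\rangle_r\le C^k\langle\bar H\rangle_r$. For $K\ge m$,
$$\langle\bar H-[\bar H]_K\rangle_r\le2^{-K}\langle Q\Gamma\rangle_{2r}\le2^{-K}C^k\langle Q\rangle_r.$$
Taking $B'$ large proves (A.9).

Now follow Section A.4 with these values of $m,K,r$, with $k\le\nu^{2\rho}$ and $v_k=(R_k^{2\rho}/k)^k$. Take $\Gamma=\Phi(h_1)$ and $\tau_j=\epsilon^{-1}\int u^j\{\Phi(h_0)-\Phi(h_1)\}f$, and replace (A.14) by

$$c_3\,\Phi(h_l)^y\{1-\Phi(h_l)\}^{1-y}a_lf.$$

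For each $x'$, Lemma A.3 matches the moments of order less than $m$ for the whole population and for the cases, hence also for the controls. The conditional densities are regular, and the bounds on $\Delta$ in Step 2 are unchanged. Steps 2 and 3 give

$$\mathcal R^*_{n,\nu}\ge c^k\min\{k^{-Ck},\ \nu^{-1}v_kn^{-1/2}\}.$$

For fixed $\nu$, take $k=\lfloor\delta\nu^{2\rho}\rfloor$ as in Section A.5(a). For $a<1/(2\rho)$, take $k=1$. For $a>1/(2\rho)$, take $k=\lceil\delta'\log n/\log\log n\rceil$. The two terms in the minimum are then $n^{-C\delta'+o(1)}$ and $n^{-1/2+\delta'(2\rho\beta-1)+o(1)}$, where $\beta=\min\{a,(1+a)/2\}>1/(2\rho)$. A small $\delta'>0$ completes the proof. □
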